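# Can Beliefs Be Identified Without Extreme Priors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algebraic proof of the identification theorem of Mu, Rawat, Rust, Zhang and Zhong (2025): in their structural logit model, binary choice probabilities determine both a subject's posterior beliefs and the scale of her decision noise. The original proof sends the prior odds to infinity. Ours applies the double-angle formula once, next to a point where the subject is indifferent, and gives the noise scale in closed form. It covers every subject who responds to the prior or to the sample. For subjects who respond to neither, the original statement is false. The same idea shows that identification already holds in finite laboratory designs.

## 1 Introduction

We study what can be learned about a subject who sees a sample drawn from one of two bingo cages and guesses which cage was used. If her guesses are erratic, her beliefs may be close to 1/2, or she may hold firm beliefs and choose noisily. Mu, Rawat, Rust, Zhang and Zhong (2025), henceforth MRRZZ, show that their *structural logit model* separates these explanations. This result, their Lemma 2, is the main theorem of an otherwise largely empirical paper.

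Their proof is an argument of "identification at infinity". It assumes that choice probabilities are known for all priors and likelihood ratios, and passes to a limit in which the subject is certain of the cage. Any remaining randomness must then be noise.

Our argument starts where the subject is indifferent. Give her some evidence, and let $b\ne0$ be the log odds that she chooses cage A. Give her twice that evidence, and let $c$ be the new log odds. Her noise scale $\sigma$ then satisfies

$$c=\frac{2b}{1+\sigma^2b^2}.$$

This determines $\sigma$, and her beliefs follow at once. No limit, continuity argument or unbounded support is needed, and the signs of her coefficients play no role.

Two bodies of earlier work are relevant besides MRRZZ. The first concerns logistic curves. Finding an asymptote from three equally spaced observations is an old device in population studies (Verhulst, 1845; Pearl and Reed, 1920). We borrow that idea, for a curve whose midline is known instead of its floor. Reading payoff differences from the log odds of choice is also standard (see Hotz and Miller, 1993).

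The second concerns neural networks. MRRZZ observe that their model is a small network, and its log odds are in fact a single tanh unit. Sussmann (1992) proved that minimal tanh networks with one hidden layer have unique weights up to symmetries. Xia and Xu (2025) obtain identification from a specially constructed finite set of inputs, and Grohs and Trödler (2026, Corollary 1.6) from generic finite sets. These much more general theorems also yield identification here, but have longer proofs. We use none of them.

Section 2 recalls the decision problem. Section 3 presents the model and the identification results, and Section 4 applies them to laboratory designs. Section 5 concludes. The proof of the main theorem is in Appendix A, and its extension to finite designs is in Appendix B.

## 2 Background on the Decision Problem

Cage A is selected with probability $\pi\in(0,1)$, and cage B otherwise. The cages contain fractions $p_A,p_B\in(0,1)$ of marked balls. The subject sees $d$ marked balls in $D$ draws with replacement. Her information is summarized by the log-likelihood ratio and the log prior odds,

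$$x_1=d\log\frac{p_A}{p_B}+(D-d)\log\frac{1-p_A}{1-p_B},\qquad x_2=\log\frac{\pi}{1-\pi}.$$

We call $x=(x_1,x_2)$ a *cell*, and a set $X\subseteq\mathbb R^2$ of cells a *design*. With $\Lambda(z)=1/(1+e^{-z})$, the true posterior probability of A is $\Pi(x)=\Lambda(x_1+x_2)$.

**Definition 1. Decision rule.** The subject's decision rule is the probability $P(x)$ that she chooses A in cell $x$.

In independent repetitions of a cell, the frequency of A converges almost surely to $P(x)$ by the strong law of large numbers. Sufficient experimental data therefore identify $P$ on the design, and we treat it as known.

For completeness we record the other lemma of MRRZZ, which is not needed below.

**Lemma 1.** *Choosing A exactly when $\Pi(x)\ge1/2$ maximizes the probability of a correct guess.*

Indeed, that probability equals $1-\Pi(x)+P(x)[2\Pi(x)-1]$, which is affine in $P(x)\in[0,1]$.

## 3 The Structural Logit Model

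As in MRRZZ's theorem, there is no calculation noise ($\eta=0$ in their notation) and the reward is normalized to 1. The parameter is $\theta=(\beta_0,\beta_1,\beta_2,\sigma)\in\mathbb R^3\times(0,\infty)$. The subjective posterior and the decision rule are

$$\Pi_s(x)=\Lambda(\beta_0+\beta_1x_1+\beta_2x_2),\qquad P(x)=\Lambda\!\left(\frac{2\Pi_s(x)-1}{\sigma}\right).\tag{1}$$

Define the observed log odds of choice and the unobserved affine index by

$$y(x)=\log\frac{P(x)}{1-P(x)},\qquad u(x)=\frac{\beta_0+\beta_1x_1+\beta_2x_2}{2}.$$

Since $2\Lambda(2u)-1=\tanh u$, the model says that

$$\sigma y(x)=2\Pi_s(x)-1=\tanh u(x).\tag{2}$$

**Definition 2. Identification.** The parameter $\theta$ is identified on $X$ if no other vector in $\mathbb R^3\times(0,\infty)$ generates the same decision rule on $X$.

### 3.1 Identification at Indifference

**Lemma 2. Identification of beliefs and noise.** *If $(\beta_1,\beta_2)\ne(0,0)$, then all four parameters, and hence the beliefs $\Pi_s$, are identified on $\mathbb R^2$. They are already identified on any disc, however small, centered at a cell where $P=1/2$.*

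Appendix A contains the proof.

MRRZZ state the result on $\mathbb R^2$ without the condition $(\beta_1,\beta_2)\ne(0,0)$, but the condition is necessary. If both slopes vanish, $y$ is a constant $y_0$. Every $\sigma'\in(0,\sigma)$ then gives the same rule when paired with zero slopes and $\beta_0'=2\operatorname{artanh}(\sigma'y_0)$. For example, a constant belief of $3/4$ with $\sigma=1/2$ and a constant belief of $2/3$ with $\sigma=1/3$ both give $y\equiv1$. Lemma 2 thus establishes their conclusion at every parameter value where it is true.

Their limit argument also needs $\beta_2\ne0$, because an extreme prior does not move a subject who ignores the prior. This case matters: they find that 82.4% of the GPT-3.5 responses they grade ignore the prior. Their argument can be repaired by going to infinity in a suitable direction, which gives $1/\sigma=\sup|y|$. That repair is short too, so our gain over it is not one of length. The supremum is never attained and requires infinitely many, increasingly extreme experiments. We replace it with one algebraic identity among three choice probabilities.

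To illustrate, take $p_A=2/3$, $p_B=1/3$ and $\pi=1/2$. Show the subject no balls, one marked ball, or two marked balls, so that $x_1=0$, $\log2$ or $2\log2$. Suppose her log odds of choosing A are $0$, $1$ and $9/5$. Then $9/5=2/(1+\sigma^2)$, so $\sigma=1/3$. By (2) her beliefs are $1/2$, $2/3$ and $4/5$, the Bayesian values.

### 3.2 Identification in Finite Designs

A design fixed in advance may contain no point of indifference. Using the subtraction formula for tanh in place of the double-angle formula removes the need for one.

**Definition 3. Informative triple.** Three equally spaced cells $x-v$, $x$, $x+v$, with respective log odds of choice $a,b,c$, are informative if $b\ne0$ and $a\ne c$.

This condition involves only the observed decision rule.

**Lemma 3. Identification from four cells.** *If $X$ contains an informative triple and a cell off the line through it, then $\theta$ is identified on $X$, and*

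$$\sigma^2=\frac{2b-a-c}{b\,(ab+bc-2ac)}.\tag{3}$$

*Any four equally spaced collinear cells on which $P$ is not constant contain an informative triple.*

Appendix B contains the proof.

If either slope is nonzero, $P$ is nonconstant along the rows or the columns of any equally spaced $4\times4$ grid. One such grid therefore identifies every subject who is identified on all of $\mathbb R^2$. For instance, it suffices to take $p_A\ne p_B$, three draws, and the priors $1/3$, $1/2$, $2/3$ and $4/5$.

Formula (3) also explains the weak identification that MRRZZ report. Replacing $\theta$ by $\lambda\theta$ gives

$$y=\frac{\tanh(\lambda u)}{\lambda\sigma}=\frac{u}{\sigma}+O(\lambda^2)$$

on a finite design as $\lambda\downarrow0$. The second difference $2b-a-c$ is then $O(\lambda^2)$, so small sampling errors can swamp it.

## 4 Identification in the Laboratory Designs

The following statements concern population choice probabilities for one subject, with all outcomes $d=0,\dots,D$ included at each prior.

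### 4.1 The California Design

In the design of El-Gamal and Grether (1995), $D=6$, $p_A=2/3$, $p_B=1/2$ and $\pi\in\{1/3,1/2,2/3\}$. Hence

$$x_1=d\log2+6\log(2/3),\qquad x_2\in\{-\log2,\,0,\,\log2\}.$$

On this design, *$\theta$ is identified if and only if $\beta_1\ne0$ or $\beta_0\beta_2\ne0$.*

If $\beta_1\ne0$, apply Lemma 3 to four consecutive values of $d$. If $\beta_1=0$ and $\beta_0\beta_2\ne0$, the three priors form an informative triple at any fixed $d$. In the remaining cases, $u$ takes values in $\{-w,0,w\}$ for some $w>0$. For every $\lambda>0$, the coefficients $\lambda\beta$ and the noise scale $\sigma\tanh(\lambda w)/\tanh w$ then generate the same $y$, so identification fails.

### 4.2 The Wisconsin Design

In the seven-ball design that MRRZZ reanalyze, $p_A=0.4$ and $p_B=0.6$, so $x_1=(7-2d)\log(3/2)$ is again equally spaced. By Lemma 3, two distinct priors suffice to identify every subject with $\beta_1\ne0$. The same is true of any binomial design with $D\ge3$ and $p_A\ne p_B$.

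## 5 Conclusion

In the structural logit model, decision noise can be measured without making the subject certain. It is determined by how far the log odds of choice fall short of doubling when the evidence, measured from indifference, doubles. Three suitable cells determine the noise scale, and a fourth determines all the belief coefficients. Extreme priors may improve precision, but identification does not require them.

## Appendix A. Proof of Lemma 2

The true index is affine and nonconstant. By (2), there is therefore a cell $x^0$ with $y(x^0)=0$, that is, with $P(x^0)=1/2$. Any disc centered at such a cell contains cells $x^0+v$ and $x^0+2v$ with $b=y(x^0+v)\ne0$. Put $c=y(x^0+2v)$.

Take any parameter vector that generates $y$ on the disc. Its index vanishes at $x^0$ by (2), so $u(x^0+2v)=2u(x^0+v)$. The formula $\tanh2t=2\tanh t/(1+\tanh^2t)$ now gives

$$c=\frac{2b}{1+\sigma^2b^2},\qquad\text{so that}\qquad \sigma^2=\frac{2b-c}{b^2c}.$$

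Thus $y$ determines $\sigma>0$. It then determines the affine function $u=\operatorname{artanh}(\sigma y)$ on the disc, and hence $\beta_0$, $\beta_1$ and $\beta_2$. ∎

## Appendix B. Proof of Lemma 3

Take any parameter vector that generates $y$ on $X$. Its index changes by the same amount $t$ at both steps of the triple, and $t\ne0$ because $a\ne c$. Put $\kappa=(\tanh t)/\sigma\ne0$. The identity

$$\tanh(s+t)-\tanh s=\tanh t\,\bigl[1-\tanh s\,\tanh(s+t)\bigr]$$

and (2) give

$$b-a=\kappa(1-\sigma^2ab),\qquad c-b=\kappa(1-\sigma^2bc).$$

Subtracting the second equation from the first yields

$$2b-a-c=\sigma^2b\,\kappa(c-a).$$

Subtracting $a$ times the second from $c$ times the first yields

$$ab+bc-2ac=\kappa(c-a)\ne0.$$

Since $b\ne0$, division gives (3), which determines $\sigma$. The affine function $u=\operatorname{artanh}(\sigma y)$ is then known at three noncollinear cells, which determines $\beta$.

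For the last assertion, (2) shows that $y$ is either constant or strictly monotone along any line. If it is nonconstant on four equally spaced collinear cells, it is therefore nonzero at one of the two middle cells. That cell and its two neighbors form an informative triple. ∎
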